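# The Worst-Case Price of Low-Communication Sensor Selection Is $n-1$ Sensors for Uncorrelated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network of $m$ sensors wants to activate as few of them as possible while estimating an $n$-dimensional vector within a prescribed mean squared error. We determine how close it can come to the minimum with little communication. For uncorrelated noise, every fixed $n\ge2$ and regressors of $O(\log^3m)$ bits, we prove that guaranteeing at most $n-2$ superfluous sensors requires $\Omega(m)$ bits across every balanced cut of the network. This holds even with randomization and unlimited local computation. In the same model, a deterministic algorithm guarantees at most $n-1$ superfluous sensors with polylogarithmically many bits per link. For noise correlated between neighbors, no such guarantee exists. On some bounded-degree networks, with a scalar unknown and a noise covariance within $\mu\le1$ of the identity, guaranteeing at most $r$ superfluous sensors requires $\Omega(\mu m/r)$ bits on one link, for $r$ from $1$ up to a constant multiple of $\mu m$.

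**Index Terms**

Communication complexity, distributed estimation, lower bounds, optimal design, sensor selection.

## I. Introduction

We study a sensor network that takes linear measurements of an unknown vector in $\mathbb R^n$. The goal is to activate the smallest set of sensors whose mean squared error (MSE) meets a target. Each sensor initially knows only its own regressor and noise statistics, and it must learn its status by talking to its neighbors.

Jamali-Rad, Simonetto, Ma and Leus [1], extending [2], relax this problem to an $\ell_1$ program called SparSenSe. They give distributed solvers whose communication per sensor and iteration does not grow with the network size $m$, and they prove convergence to a neighborhood of the relaxed optimum. The number of selected sensors is shown to be minimal only in special cases [2], and the correlated-noise experiments of [1] display a gap to exhaustive search. We ask how much of such a gap *any* algorithm with little communication could remove.

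The fixed-budget version of the problem is relaxed in [3] and decentralized in [4], [5]. With the MSE criterion it is known as A-optimal design. When a sensor may be used repeatedly, the integrality gap for budget $k$ is exactly $k/(k-n+1)$ [6], [7], which corresponds to $n-1$ additional measurements. Without repetition, the MSE can be approximated within $1+\epsilon$ for $k=\Omega(n/\epsilon)$ [8], and the sampling scheme of [9] preserves the expected MSE with at most $n$ additional sensors on average. Hardness results appear in [6] and, for partition constraints, in [10].

These negative results concern particular relaxations or efficient computation, so they do not restrict a protocol that may compute freely. One-shot summaries for design problems are studied in [11], and the communication cost of convex optimization in [12], [13]. We know of no earlier communication lower bound for minimizing the number of sensors. Our contributions are as follows.

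i) Our main result concerns uncorrelated noise. For each fixed $n\ge2$ and inputs of $O(\log^3m)$ bits, coming within $n-2$ sensors of the minimum requires $\Omega(m)$ bits across every balanced cut (Theorem 2). The proof rests on a configuration of vectors with short coordinates in which every minimal linear dependency is concentrated on two vectors.

ii) We show that this bound is exact. With local computation not charged, the network can come within $n-1$ sensors using a number of bits per link that is polynomial in $n$, $\log m$ and the word length (Theorem 1). The algorithm rounds the relaxation of [1], which therefore gives the best worst-case guarantee available with little communication.

iii) For the neighbor-correlated noise of [1], we prove that on some bounded-degree networks polylogarithmic communication forces a nearly linear number of superfluous sensors. This happens for a scalar unknown and any fixed positive correlation level (Theorem 3).

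Section II specifies the model. Sections III and IV treat uncorrelated and correlated noise. Section V compares the costs, and Section VI concludes. Two longer proofs are in the appendices.

## II. Problem Definition

The $m$ sensors are the nodes of a connected graph known to all. Sensor $i$ can measure $y_i=\mathbf a_i^T\mathbf x+\eta_i$, where $\mathbf x\in\mathbb R^n$ and $\boldsymbol\eta\sim\mathcal N(\mathbf 0,\mathbf C)$ with $\mathbf C\succ0$. It holds $\mathbf a_i$ and row $i$ of $\mathbf C$. Let $\mathbf A$ have rows $\mathbf a_i^T$. For a set $S$ of active sensors, the maximum likelihood estimator has

$$\mathrm{MSE}(S)=\operatorname{tr}\big((\mathbf A_S^T(\mathbf C_{S,S})^{-1}\mathbf A_S)^{-1}\big), \tag{1}$$

taken to be infinite if $\mathbf A_S$ has rank below $n$. Given a public target $\gamma>0$, we call $S$ *feasible* if $\mathrm{MSE}(S)\le\gamma$. We assume that the set of all sensors is feasible, and write OPT for the smallest size of a feasible set.

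An algorithm runs in synchronous rounds. As in [1], its transmission schedule does not depend on the private data. The sensors may share random bits, and local computation is free. At the end each sensor declares itself active or inactive. The algorithm has *excess* $r$ if, on every instance, with probability at least $2/3$ the active set is feasible and has at most $\mathrm{OPT}+r$ members. A cut is *balanced* if each side has at least $m/3$ sensors.

Our lower bounds use the standard simulation of a network by two players, one on each side of a cut (see, e.g., [14]), and the following result.

**Fact 1** ([15], [16]). *Alice and Bob hold subsets $X$ and $Y$ of an $N$-element set. Deciding whether $X\cap Y=\emptyset$ with error probability at most $1/3$ requires $\Omega(N)$ bits, even with shared randomness.*

*Remark 1.* If the schedule may depend on the data and there are polynomially many rounds, the lower bounds lose only a factor $O(\log m)$. Each player announces the next round in which their side would transmit if it heard nothing, and labels each message with its link.

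## III. Sensor Selection for Uncorrelated Noise

In this section the regressors are normalized so that $\mathbf C=\mathbf I$. An instance has *word length* $L$ if the entries of $\mathbf A$, and the numerator and denominator of $\gamma$, are integers of magnitude at most $2^L$. We first show that excess $n-1$ is cheap, and then that excess $n-2$ is not.

### A. Centralized Optimization Problem

Let $\mathbf M(\mathbf w)=\sum_iw_i\mathbf a_i\mathbf a_i^T$ and $\mathbf M(S)=\mathbf M(\mathbf 1_S)$. The SparSenSe relaxation of [1] is equivalent to

$$\mathrm{REL}=\min\big\{\|\mathbf w\|_1:\ \mathbf w\in[0,1]^m,\ \operatorname{tr}(\mathbf M(\mathbf w)^{-1})\le\gamma\big\}, \tag{2}$$

and $\lceil\mathrm{REL}\rceil\le\mathrm{OPT}$. We need to round it with no loss in MSE and no repeated sensor. For this we use proportional volume sampling [6], with a variant of Sampford's design [17] as the base measure, and the following comparison.

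For a matrix $\mathbf U$ with $p$ independent columns, let $\mathbb P_{\mathbf U}$ be the law on $p$-sets $R$ of rows given by $\det(\mathbf U_R)^2/\det(\mathbf U^T\mathbf U)$.

**Fact 2** (Lyons [18, Sec. 6], in coupling form). *If the column space of $\mathbf U'$ is contained in that of $\mathbf U$, then $T\sim\mathbb P_{\mathbf U'}$ and $R\sim\mathbb P_{\mathbf U}$ can be coupled so that $T\subseteq R$.*

**Proposition 1.** *Let $\mathbf w\in[0,1]^m$ satisfy $\mathbf M(\mathbf w)\succ0$, and let $k\ge\|\mathbf w\|_1$ be an integer. There is a set $S$ with $\{i:w_i=1\}\subseteq S\subseteq\{i:w_i>0\}$ such that*

$$|S|\le k+n-1,\qquad \mathrm{MSE}(S)\le\operatorname{tr}(\mathbf M(\mathbf w)^{-1}).$$

*Proof:* Discard the sensors of weight zero. If at most $s=k+n-1$ remain, take them all. Otherwise more than $k$ weights are positive, so at most $k-1$ of them equal $1$. Let $\xi_i$ be independent Bernoulli variables with means $w_i$. For $|S|=s$ and $|T|\le n$, put

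$$\nu(S)=\mathbb P(\boldsymbol\xi=\mathbf 1_S)\sum_{i\notin S}w_i,\qquad \theta(T)=\frac{\sum_{S\supseteq T}\nu(S)}{\prod_{i\in T}w_i}.$$

Then $\nu(S)>0$ exactly when $S$ contains all sensors of weight $1$. Some such $S$ also contains a basis of $\mathbb R^n$, so $\sum_S\nu(S)\det\mathbf M(S)>0$.

We claim that

$$\theta(T)\le\theta(T\cup\{j\})\qquad\text{for }|T|=n-1,\ j\notin T. \tag{3}$$

Let $E$ be the complement of $T\cup\{j\}$, and put $Z=\sum_{i\in E}\xi_i$ and $W=\sum_{i\in E}w_i(1-\xi_i)$. By definition,

$$\theta(T\cup\{j\})=\mathbb E[W\,1_{Z=k-1}],\qquad \theta(T)=w_j\,\theta(T\cup\{j\})+(1-w_j)\,\mathbb E[(W+w_j)1_{Z=k}].$$

For $i\in E$, independence gives $w_i\mathbb P(\xi_i=0,Z=k-1)=(1-w_i)\mathbb P(\xi_i=1,Z=k)$. Summing over $i$ yields

$$\theta(T\cup\{j\})=\mathbb E\Big[\Big(W+k-\sum_{i\in E}w_i\Big)1_{Z=k}\Big]\ge\mathbb E[(W+w_j)1_{Z=k}],$$

which proves (3).

Let $\mathbf U=\operatorname{diag}(\mathbf w)^{1/2}\mathbf A$, and let $\mathbf U'$ be $\mathbf U$ without column $l$. Write $\mathbf M^{(l)}$ for $\mathbf M$ without row and column $l$. With $T$ and $R$ as in Fact 2, the Cauchy–Binet formula gives

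$$\sum_S\nu(S)\det\mathbf M(S)=\det\mathbf M(\mathbf w)\,\mathbb E\theta(R),\qquad \sum_S\nu(S)\det\mathbf M^{(l)}(S)=\det\mathbf M^{(l)}(\mathbf w)\,\mathbb E\theta(T).$$

By (3), $\mathbb E\theta(T)\le\mathbb E\theta(R)$. Summing over $l$ and using Cramer's rule, we obtain

$$\sum_S\nu(S)\sum_l\det\mathbf M^{(l)}(S)\le\operatorname{tr}(\mathbf M(\mathbf w)^{-1})\sum_S\nu(S)\det\mathbf M(S).$$

The inner sum on the left is nonnegative, and it equals $\mathrm{MSE}(S)\det\mathbf M(S)$ when $\mathbf M(S)$ is invertible. Hence some $S$ with $\nu(S)>0$ has the required MSE. ■

### B. Distributed Algorithm

As in the dual step of [1], each sensor computes a quadratic score of its regressor and compares it with a common threshold. We update the dual variable by the center-of-gravity method, which is applied to distributed linear programs in [12]. All messages travel on a rooted spanning tree.

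Let $D=n(n+1)/2$, $\Lambda=mn4^L$ and $\eta=2^{-L}\Lambda^{-n}$. Let $b$ be the least integer for which $\epsilon=2^{-b}$ satisfies $6\Lambda\epsilon<\eta$. Define

$$\mathcal B_0=\{\mathbf B\succeq0:\operatorname{tr}\mathbf B=1\},\qquad \psi(\mathbf M)=\min_{\mathbf B\in\mathcal B_0}\operatorname{tr}(\mathbf B\mathbf M\mathbf B).$$

Volumes are taken in the affine hull of $\mathcal B_0$, which has dimension $D-1$.

---

**Algorithm 1** Selection with excess $n-1$

**1- Dual search:** For $t=1,\dots,2bD$:

- The root rounds the centroid of $\mathcal B_{t-1}$ to a symmetric matrix $\mathbf B_t$ of trace one, with $O(b)$ binary digits per entry and Frobenius error at most $\epsilon$, and broadcasts it. If $\mathcal B_{t-1}$ has volume zero, it reuses $\mathbf B_{t-1}$.
- Sensor $i$ computes its score $\|\mathbf B_t\mathbf a_i\|^2$. By bisection on a threshold, with ties broken by index, the network finds the smallest set $S_t$ of top-scoring sensors with total score at least $1/\gamma$.
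- The root receives the sum $\mathbf M_t=\mathbf M(S_t)$ and sets $\mathcal B_t=\{\mathbf B\in\mathcal B_{t-1}:\operatorname{tr}(\mathbf B\mathbf M_t\mathbf B)\le1/\gamma-4\Lambda\epsilon\}$.

For $n=1$, take $\mathbf B_1=1$, activate $S_1$ and stop.

**2- Primal recovery:** The root maximizes $\psi(\sum_t\lambda_t\mathbf M_t)$ over probability vectors $\boldsymbol\lambda$. It rounds the entries down to $O(b)$ binary digits, with total error at most $\epsilon$, and broadcasts them. Sensor $i$ sets $w_i=\sum_{t:\,i\in S_t}\lambda_t$.

**3- Pruning:** From the leaves upward, each node does the following.

- It merges its children's lists of undecided sensors and adds itself. Each list carries the indices, the regressors, and the totals $\sum w_i\mathbf a_i\mathbf a_i^T$ and $\sum w_i$ over the list.
- It picks a vertex of the polytope of weights in $[0,1]$ on the merged list that have the same totals. Sensors of weight $0$ or $1$ are declared inactive or active and leave the list.
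- It forwards the remaining list, and the sum of $\mathbf a_i\mathbf a_i^T$ over all sensors declared active in its subtree.

**4- Selection:** The root activates a smallest subset of its remaining list that makes the active set feasible. The decisions return along the paths taken by the lists.

---

**Theorem 1.** *For uncorrelated noise, every connected network and every instance of word length $L$, Algorithm 1 returns a feasible set of at most $\lceil\mathrm{REL}\rceil+n-1$ sensors. It sends $O(n^6(L+\log m)^3)$ bits over each link.*

The proof is in Appendix A.

### C. Lower Bound on Communication

**Theorem 2.** *For every $n\ge2$ there is a constant $c_n$ with the following property. Let $m\ge c_n$ and $L\ge c_n\log^3m$. On any network of $m$ sensors, an algorithm with excess $n-2$ for uncorrelated noise and word length $L$ sends $\Omega(m)$ bits across every balanced cut. The constant in $\Omega(\cdot)$ is absolute.*

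In the hard instances, almost all of the MSE comes from the first coordinate of $\mathbf x$. The other $d=n-1$ coordinates act as strong interference. Two sensors with opposite interference vectors cancel it and supply two units of information about the first coordinate. If there is no such pair, general position ensures that $n-1$ sensors supply almost nothing.

The difficulty is that any $n$ sensors can cancel the interference, and they might supply up to $n$ units. We must make every such group *worse than one exact pair*, while keeping the regressors short. The following lemma makes this possible.

**Lemma 1.** *For all integers $d,h\ge1$ and $K\ge2$, there are vectors $\mathbf v_x\in\mathbb Z^d$, $x\in\{0,1\}^h$, with a common positive first coordinate and entries of $O_d(h^2\log K)$ bits, such that:*

(a) *any $d$ of them are linearly independent;*

(b) *in a nontrivial linear relation among $d+1$ of them, at most two coefficients exceed $1/K$ times the largest in magnitude.*

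The construction is in Appendix B. We apply it with

$$N=2^h\ge n,\qquad\beta=\frac1{32N^2},\qquad K=\frac{40n}{\beta}.$$

Give the words $x$ distinct labels $\ell_x\in\{N,\dots,2N-1\}$, and put $\mathbf u_x=\ell_x\mathbf v_x$. This rescaling makes the two dominant coefficients unequal in magnitude.

**Lemma 2.** *Let $\mathbf W$ have $t\le n$ rows $\pm\mathbf u_x^T$, with distinct words $x$ and arbitrary signs, and let $J=\min_{\mathbf z}\|\mathbf 1-\mathbf W\mathbf z\|^2$. Then $J=0$ if $t<n$, and $J\le2-3\beta$ if $t=n$.*

*Proof:* For $t<n$ the rows are independent, so $J=0$.

For $t=n$, let $\boldsymbol\kappa$ be the linear relation among the corresponding vectors $\mathbf v_x$, ordered by decreasing magnitude and scaled so that $\kappa_1=1$. By Lemma 1, $|\kappa_i|\le1/K$ for $i\ge3$. The common first coordinate gives $\sum_i\kappa_i=0$, so $|\kappa_2|$ is within $n/K$ of $1$.

The left kernel of $\mathbf W$ is spanned by a vector $\boldsymbol\kappa'$ with $|\kappa_i'|=|\kappa_i|\ell_1/\ell_i$. Put $\varrho=\ell_1/\ell_2$. The vector of magnitudes $|\kappa'_i|$ is within $\zeta=4n/K=\beta/10$ of $(1,\varrho,0,\dots,0)$ in the $1$-norm. Moreover,

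$$\frac{(1+\varrho)^2}{1+\varrho^2}=2-\frac{(\ell_1-\ell_2)^2}{\ell_1^2+\ell_2^2}\le2-4\beta.$$

Since $J$ is the squared length of the projection of $\mathbf 1$ onto the left kernel,

$$J\le\frac{\|\boldsymbol\kappa'\|_1^2}{\|\boldsymbol\kappa'\|_2^2}\le(2-4\beta)\Big(\frac{1+\zeta}{1-\zeta}\Big)^2\le(2-4\beta)(1+5\zeta)\le2-3\beta.\qquad■$$

Let $H$ be the largest magnitude of an entry of any $\mathbf u_x$, and set

$$\Gamma=6nN(n^3+2),\qquad G=6nN(nH)^n,\qquad\gamma=\frac1{n^3+2-\beta}.$$

For $X,Y\subseteq\{0,1\}^h$, consider the following regressors in $\mathbb R\times\mathbb R^d$:

- $n$ *anchors*, namely $(n,\Gamma\mathbf e_l)$ for $l=1,\dots,d$, and $(n,-\Gamma\mathbf 1)$;
- a *probe* $(1,\Gamma G\mathbf u_x)$ for each $x\in X$, and a probe $(1,-\Gamma G\mathbf u_x)$ for each $x\in Y$;
- $2n^2$ *spares*, each equal to $(1/n,\mathbf 0)$.

All other sensors have the zero regressor.

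**Proposition 2.** *This instance is always feasible. If $X\cap Y\ne\emptyset$, then $\mathrm{OPT}\le n+2$. If $X\cap Y=\emptyset$, then $\mathrm{OPT}\ge2n+1$.*

*Proof:* The anchors contribute a block-diagonal matrix with blocks $n^3$ and $\Gamma^2(\mathbf I+\mathbf 1\mathbf 1^T)$. Adding all the spares, or two opposite probes, keeps it block diagonal and raises the first block to $n^3+2$. In both cases the MSE is at most

$$\frac1{n^3+2}+\frac d{\Gamma^2}\le\frac1{n^3+2}+\frac\beta{(n^3+2)^2}\le\gamma.$$

This proves the first two claims.

Now let $X\cap Y=\emptyset$, and suppose that $S$ is feasible with $|S|\le2n$. Let $Q(\mathbf y)$ be the quadratic form of $\mathbf M(S)$ at the vector $(1,-\mathbf y)$. Its minimum is $1/[\mathbf M(S)^{-1}]_{11}$, so

$$Q(\mathbf y)\ge n^3+2-\beta\qquad\text{for all }\mathbf y. \tag{4}$$

If $S$ omits $j\ge1$ anchors, then $Q(\mathbf 0)\le(n-j)n^2+(n+j)\le n^3$, contrary to (4). So $S$ contains all anchors, $t\le n$ probes with distinct words, and at most $n-t$ spares.

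Let $\mathbf W$ be the matrix of Lemma 2 for these probes, and let $\mathbf z=\mathbf W^\dagger\mathbf 1$, with $\mathbf z=\mathbf 0$ if $t=0$. Since $\mathbf W$ is an integer matrix of full rank, the product of its singular values is at least $1$. Each is at most $nH$, so $\|\mathbf z\|\le\sqrt n(nH)^n$ and $n\|\mathbf z\|^2/G^2\le\beta$. Using $\|\mathbf I+\mathbf 1\mathbf 1^T\|_2=n$ and Lemma 2, we get

$$Q\Big(\frac{\mathbf z}{\Gamma G}\Big)\le n^3+\frac{n\|\mathbf z\|^2}{G^2}+J+\frac{n-t}{n^2}\le n^3+\beta+\max\Big\{\frac1n,\,2-3\beta\Big\}=n^3+2-2\beta.$$

This again contradicts (4). ■

*Proof of Theorem 2:* Fix a balanced cut, and let $N$ be the largest power of two not exceeding $m/6$. For $m$ large in terms of $n$, one side has room for the anchors, the spares and $N$ possible probes. Alice simulates this side and fills it according to $X$. Bob simulates the other side and fills it according to $Y$. Multiplying all regressors by $n$ and dividing $\gamma$ by $n^2$ gives an equivalent integer instance. Its word length is $O_n(h^2\log K)=O_n(\log^3m)$.

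The players exchange the bits that cross the cut. With $O(\log m)$ further bits they learn whether at most $2n$ sensors are active. Suppose that the algorithm succeeds. By Proposition 2, it activates at most $(n+2)+(n-2)=2n$ sensors when $X$ and $Y$ meet, and at least $2n+1$ when they do not. Fact 1 now gives the bound. ■

*Remark 2.* The same instances require $\Omega(m)$ bits for any approximation ratio below $(2n+1)/(n+2)$. Since $\mathrm{OPT}\ge n$, Algorithm 1 has ratio at most $2-1/n$. Thus $2$ is the smallest ratio that polylogarithmic communication can guarantee in every fixed dimension.

*Remark 3.* Excluding excess $n-2$ uses a margin $\beta$ of order $m^{-2}$. Excluding excess $n-3$, for $n\ge3$, does not. Take $\mathbf u_x=(1,x,\dots,x^{d-1})$ for $x=1,\dots,N$, so that the word length is $O(n^2\log m)$. For disjoint $X$ and $Y$, the case $t<n$ of the proof shows that any $2n-1$ sensors have MSE at least $1/(n^3+1)$. So excess $n-3$ requires $\Omega(m)$ bits even if the output may exceed the MSE target by a factor $1+1/(2n^3)$.

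## IV. Sensor Selection for Correlated Noise

Following [1, eq. (29)], we call the noise *neighbor-correlated* if $C_{ij}=0$ for all distinct nonadjacent $i$ and $j$. We work with the true MSE (1). It differs from the constraint in [1, eq. (25)], which uses a submatrix of $\mathbf C^{-1}$; see [19] for this distinction.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $0<\mu\le1$, and let $r$ be an integer with $1\le r\le c\mu m$. There is a network of $m$ sensors, with maximum degree at most $11$, on which every algorithm with excess $r$ sends at least $c\mu m/r$ bits over one link. This holds already for $n=1$, neighbor-correlated noise with $\|\mathbf C-\mathbf I\|_2\le\mu$, and rational data of $O(\log m)$ bits.*

### A. Network and Noise Model

We build an instance in which the information of a set is essentially its size minus a multiple of its edge boundary. Decreasing $\mu$ by at most a factor two, assume that $1/\mu$ is an integer. Put

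$$\tau=\mu/10^4,\qquad q=\max\{q_0,20r/\tau\},\qquad N=\lfloor m/(2q)\rfloor.$$

Here $q_0$ is an absolute constant such that, for all $q\ge q_0$, some $8$-regular graph on $q$ vertices has at least $\min\{|U|,q-|U|\}$ edges leaving every vertex set $U$ [20].

Alice and Bob each own a chain of $N$ *layers*. Each layer is a copy of this graph, with edge weight $50$. Add fictitious layers $0$ and $N+1$ to each chain. For $0\le j\le N$, *junction* $j$ is a perfect matching between layers $j$ and $j+1$.

Given $X,Y\subseteq\{1,\dots,N-1\}$, the edges of Alice's junction $j$ have weight $2$ if $j\in X$. Those of Bob's junction $j$ have weight $2$ if $N-j\in Y$. All other junction edges have weight $3$.

The network consists of the real layers, the junctions between them, and one link of weight zero between the two chains. Any leftover sensors have zero regressors and independent unit-variance noise, and form a path attached to another of Alice's sensors. Deleting them from an active set does not change its MSE, so we ignore them.

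Extend a vector $\mathbf z$ on the real layers by $1$ on both layers $0$ and by $0$ on both layers $N+1$. With edge weights $\omega_{uv}$, define

$$\mathcal E(\mathbf z)=\sum_{\{u,v\}}\omega_{uv}(z_u-z_v)^2=\mathbf z^T\mathbf L\mathbf z-6\mathbf g^T\mathbf z+6q,$$

where $\mathbf g$ is the indicator of the two first layers. Here $\mathbf L\succeq0$ and $\|\mathbf L\|_2\le2(8\cdot50+6)<10^3$. The instance is

$$\mathbf C=\mathbf I+\tau\mathbf L,\qquad\mathbf A=\mathbf 1+3\tau\mathbf g,\qquad1/\gamma=Nq+2\tau q. \tag{5}$$

It meets the restrictions of Theorem 3, and each player knows the data of their own sensors.

### B. Lower Bound on Communication

Write $\operatorname{cut}(S)=\mathcal E(\mathbf 1_S)$.

**Lemma 3.** *For the instance (5) and every set $S$,*

$$|S|+6\tau q-\tau\operatorname{cut}(S)\le\frac1{\mathrm{MSE}(S)}\le|S|+6\tau q-\frac{\tau\operatorname{cut}(S)}{1.1}.$$

*Proof:* With $\mathbf z$ ranging over vectors supported on $S$,

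$$\frac1{\mathrm{MSE}(S)}=\max_{\mathbf z}\big(2\mathbf A^T\mathbf z-\mathbf z^T\mathbf C\mathbf z\big)=|S|+6\tau q-\min_{\mathbf z}\big(\|\mathbf z-\mathbf 1_S\|^2+\tau\mathcal E(\mathbf z)\big).$$

Taking $\mathbf z=\mathbf 1_S$ gives the lower bound. For the upper bound, the triangle and Cauchy–Schwarz inequalities give

$$\tau\operatorname{cut}(S)\le\tau\Big(\sqrt{\mathcal E(\mathbf z)}+\|\mathbf L\|_2^{1/2}\|\mathbf z-\mathbf 1_S\|\Big)^2\le(1+\tau\|\mathbf L\|_2)\big(\tau\mathcal E(\mathbf z)+\|\mathbf z-\mathbf 1_S\|^2\big),$$

and $\tau\|\mathbf L\|_2\le0.1$. ■

*Proof of Theorem 3:* The set of all $2Nq$ sensors has cut $6q$, so it is feasible by Lemma 3. Suppose that $j\in X\cap Y$. Alice's first $j$ layers and Bob's first $N-j$ layers form a set with cut $4q$, which is also feasible. Thus $\mathrm{OPT}\le Nq$ in this case.

Let $S$ be any feasible set with $|S|\le Nq+r$. Lemma 3 gives

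$$|S|\ge Nq-4\tau q,\qquad\operatorname{cut}(S)\le1.1(4q+r/\tau)<4.5q.$$

Let $\tilde S$ be the union of the layers in which more than half of the sensors belong to $S$, and let $f$ be the size of the symmetric difference of $S$ and $\tilde S$. Edges inside layers contribute at least $50f$ to $\operatorname{cut}(S)$ and nothing to $\operatorname{cut}(\tilde S)$. The contribution of the junctions grows by at most $6f$. Therefore $f<0.09q$ and $\operatorname{cut}(\tilde S)<4.5q$. Also, $|\tilde S|$ is a multiple of $q$ at distance less than $q$ from $Nq$, so $|\tilde S|=Nq$.

The values on the fictitious layers force each chain to contain a cut junction, at a cost of at least $2q$. Hence $\tilde S$ cuts exactly one junction in each chain, and both have weight $2$. It follows that $\tilde S$ consists of Alice's first $j'$ layers and Bob's first $N-j'$ layers, for some $j'\in X\cap Y$.

The players simulate the algorithm by exchanging the bits on the link between the chains. Alice then sends the number $j'$ of her layers with an active majority, and whether $j'\in X$. They report an intersection exactly when $j'\in X\cap Y$. They never err on disjoint sets, and they succeed with probability at least $2/3$ otherwise. By Fact 1, the link carries $\Omega(N)-O(\log N)$ bits. Since $N=\Theta(\mu m/r)$, choosing $c$ small enough completes the proof. ■

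## V. Complexity Analysis

Table I collects the bounds. The first two rows assume a fixed $n\ge2$ and $L=\lceil c_n\log^3m\rceil$.

**TABLE I: Communication Needed for a Given Excess**

| Noise | Excess | Networks | Bits |
|---|---|---|---|
| Uncorrelated | $n-1$ or more | all | $O_n(\log^9m)$ per link |
| Uncorrelated | $n-2$ or less | all | $\Omega(m)$ across each balanced cut |
| Correlated, level $\mu$, $n=1$ | $1\le r\le c\mu m$ | those of Theorem 3 | $\Omega(\mu m/r)$ on one link |

Sending all regressors to one sensor takes $O(mnL)$ bits per link and finds the exact minimum. On a path, Theorem 2 therefore shows that saving one sensor over the guarantee of Algorithm 1 costs as much as full centralization, up to a polylogarithmic factor. On a square grid, it forces $\Omega(\sqrt m)$ bits over some link.

The solver of [1] for uncorrelated noise sends $O(\varphi n^3)$ numbers per link and iteration, where $\varphi$ counts the consensus steps. Consider any variant with this message pattern that runs $t$ iterations with $p$-bit numbers. To have excess $n-2$ on a path, it needs $t\varphi p=\Omega(m/n^3)$, whatever its relaxation, step sizes or local rounding rule.

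## VI. Conclusions

For uncorrelated noise, fixed $n\ge2$ and sufficiently large polylogarithmic word length, the smallest worst-case excess attainable with polylogarithmic communication per link is exactly $n-1$. This holds on every network that has a balanced cut of at most $m^{1-\Omega(1)}$ links. With weak correlation between neighbors, the unavoidable excess can be nearly linear in $m$.

These are worst-case statements. The regressors behind Theorem 2 span many orders of magnitude, so the bound is compatible with the good behavior reported in [1] for Gaussian regressors. We have not determined whether word length $O(\log m)$ suffices in Theorem 2, or whether excess $n-2$ remains expensive when a constant relative error in the MSE is allowed.

## Appendix A: Convergence Analysis of Algorithm 1

We prove Theorem 1. For $n=1$ the set $S_1$ is optimal, so let $n\ge2$.

### A. Dual Search and Primal Recovery

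For symmetric $\mathbf B$ of trace one and $\mathbf M\succ0$, the Cauchy–Schwarz inequality gives $1\le\operatorname{tr}(\mathbf M^{-1})\operatorname{tr}(\mathbf B\mathbf M\mathbf B)$, with equality when $\mathbf B$ is proportional to $\mathbf M^{-1}$. Hence $\psi(\mathbf M)=1/\operatorname{tr}(\mathbf M^{-1})$. For singular $\mathbf M\succeq0$ we have $\psi(\mathbf M)=0$.

By the same inequality, an optimizer $\hat{\mathbf w}$ of (2) satisfies $\sum_i\hat w_i\|\mathbf B_t\mathbf a_i\|^2\ge1/\gamma$. The $k=\lceil\mathrm{REL}\rceil$ largest scores sum to at least this much. Thus $|S_t|\le k$ for all $t$, and the weights of step 2 satisfy $\|\mathbf w\|_1\le k$.

We have $\operatorname{tr}\mathbf M(S)\le\Lambda$ for every $S$, and $\|\mathbf B\|_F\le1$ on $\mathcal B_0$. So rounding the centroid changes $\operatorname{tr}(\mathbf B\mathbf M_t\mathbf B)$ by at most $3\Lambda\epsilon$. Since $\operatorname{tr}(\mathbf B_t\mathbf M_t\mathbf B_t)\ge1/\gamma$, the convex set $\mathcal B_t$ misses the centroid of $\mathcal B_{t-1}$.

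By Grünbaum's theorem [21], a halfspace bounded by a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. As $(1-1/e)^2<1/2$,

$$\operatorname{vol}(\mathcal B_{2bD})<\epsilon^D\operatorname{vol}(\mathcal B_0).$$

Suppose that some $\mathbf B\in\mathcal B_0$ had $\operatorname{tr}(\mathbf B\mathbf M_t\mathbf B)\le1/\gamma-5\Lambda\epsilon$ for all $t$. By convexity, $\mathcal B_{2bD}$ would contain $(1-\epsilon)\mathbf B+\epsilon\mathcal B_0$, whose volume is $\epsilon^{D-1}\operatorname{vol}(\mathcal B_0)$. This is impossible.

The function $\sum_t\lambda_t\operatorname{tr}(\mathbf B\mathbf M_t\mathbf B)$ is linear in $\boldsymbol\lambda$ and convex in $\mathbf B$. By the minimax theorem, the maximum in step 2 is therefore at least $1/\gamma-5\Lambda\epsilon$. Rounding $\boldsymbol\lambda$ loses at most $\Lambda\epsilon$, so

$$\psi(\mathbf M(\mathbf w))\ge1/\gamma-6\Lambda\epsilon>1/\gamma-\eta\ge0. \tag{6}$$

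### B. Exact Feasibility and Communication

Each polytope in step 3 is nonempty by induction. It has $D+1$ equality constraints, so a vertex has at most $D+1$ fractional coordinates. Pruning preserves $\mathbf M(\mathbf w)$ and $\|\mathbf w\|_1$. By Proposition 1 and (6), the decisions of step 3 can be completed to a set $S$ with $|S|\le k+n-1$ and $\psi(\mathbf M(S))>1/\gamma-\eta$.

Now $\psi(\mathbf M(S))=\det\mathbf M(S)/\operatorname{tr}\operatorname{adj}\mathbf M(S)$ is a fraction with denominator at most $\Lambda^{n-1}$, while $1/\gamma$ has denominator at most $2^L$. If these fractions differ, they differ by at least $\eta$. Hence $\psi(\mathbf M(S))\ge1/\gamma$. So $S$ is feasible, and step 4 returns a feasible set that is no larger.

Since $n\le m$, we have $b=O(n(L+\log m))$. One bisection uses $O(b)$ broadcasts and sums of $O(b)$-bit numbers. Sending $\mathbf B_t$ and summing $\mathbf M_t$ takes $O(n^2b)$ bits per link. Step 1 therefore costs $O(n^2b(b^2+n^2b))=O(n^6(L+\log m)^3)$ bits per link.

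Step 2 costs $O(n^2b^2)$ bits. In step 3, the totals are sums of the original weighted contributions minus integers, so their entries keep $O(b)$ bits. The vertex weights themselves are never sent. Steps 3 and 4 thus cost $O(n^3b)$ bits per link. All messages can be padded to fixed lengths. ■

## Appendix B: Construction of the Interference Vectors

We prove Lemma 1. Recursive point sets with widely separated scales go back to Horton [22], and [23] studies the size of their coordinates. Here, giving each vector its own scale would take about $2^h$ bits. We instead use one contraction at all levels of a binary tree, and break the resulting ties with the minors of one fixed matrix.

### A. The Recursion

Let $\mathbf P$ be a lower triangular $d\times d$ integer matrix with unit diagonal. For $i+j\le d$, let $p(i,j)$ be its minor on rows $i+1,\dots,i+j$ and columns $1,\dots,j$. Thus $p(i,0)=p(0,j)=1$.

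Choose the entries below the diagonal row by row, from left to right. For $i,j\ge1$, the last entry of the minor $p(i,j)$ to be chosen is $P_{i+j,j}$. The minor is affine in this entry, with slope $p(i,j-1)\ge1$. Take the least positive integer for which

$$p(i,j)\ge3Kp_*^d, \tag{7}$$

where $p_*$ is the maximum of $1$ and the minors $p(i',j')$ fixed earlier.

If $K$ and all earlier entries are at most $B$, then the new entry is at most $B^{O_d(1)}$. There are fewer than $d^2$ entries, so the largest column sum $\rho$ of $\mathbf P$ is at most $K^{O_d(1)}$.

Let $\boldsymbol\Delta=\operatorname{diag}(1,\delta,\dots,\delta^{d-1})$, with $\delta$ an indeterminate for now. Assign $\mathbf e_1$ to the empty word, and define

$$\mathbf v_{0x}=\boldsymbol\Delta\mathbf v_x,\qquad\mathbf v_{1x}=\mathbf P\boldsymbol\Delta\mathbf v_x.$$

For $x\in\{0,1\}^h$, the first entry of $\mathbf v_x$ is $1$, and all entries are integer polynomials in $\delta$ of degree at most $(d-1)h$. The magnitudes of all their coefficients sum to at most $\rho^h$.

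### B. Leading Terms of the Determinants

Let $T\subseteq\{0,1\}^h$ have $s\le d$ elements. For a word $u$ of length less than $h$, let $i_u$ and $j_u$ count the words of $T$ that begin with $u0$ and $u1$. Write $\operatorname{lcp}(x,y)$ for the length of the longest common prefix of $x$ and $y$, and put

$$\alpha(T)=\sum_{\{x,y\}\subseteq T,\ x\ne y}\operatorname{lcp}(x,y),\qquad\pi(T)=\prod_up(i_u,j_u)\ge1.$$

**Lemma 4.** *The exterior product $\bigwedge_{x\in T}\mathbf v_x$, taken in lexicographic order, is divisible by $\delta^{\alpha(T)}$. After this division, its coordinate on $\mathbf e_{[s]}=\mathbf e_1\wedge\dots\wedge\mathbf e_s$ has constant term $\pi(T)$.*

*Proof:* We use induction on $h$, the case $h=0$ being immediate. Let $T_0$ and $T_1$ be the sets of suffixes of the words in $T$ that begin with $0$ and $1$, and let $i$ and $j$ be their sizes. Then

$$\alpha(T)=\tbinom i2+\tbinom j2+\alpha(T_0)+\alpha(T_1),\qquad\pi(T)=p(i,j)\,\pi(T_0)\,\pi(T_1).$$

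On the $i$th exterior power, $\boldsymbol\Delta$ multiplies $\mathbf e_{[i]}$ by $\delta^{\binom i2}$, and every other standard basis element by a higher power of $\delta$. The same holds for $j$. The induction hypothesis therefore gives

$$\bigwedge_{x\in T}\mathbf v_x=\delta^{\alpha(T)}\Big(\pi(T_0)\pi(T_1)\;\mathbf e_{[i]}\wedge\mathbf P\mathbf e_1\wedge\dots\wedge\mathbf P\mathbf e_j+\text{multiples of }\delta\Big).$$

The coordinate of $\mathbf e_{[i]}\wedge\mathbf P\mathbf e_1\wedge\dots\wedge\mathbf P\mathbf e_j$ on $\mathbf e_{[i+j]}$ is $p(i,j)$. ■

For $|T|=d$, let $V(T)$ be the determinant of the vectors $\mathbf v_x$, $x\in T$, in lexicographic order. The magnitudes of its coefficients sum to at most $Z=\rho^{hd}$. Now set $\delta=1/(3KZ)$. By Lemma 4,

$$\tfrac12\pi(T)\le\delta^{-\alpha(T)}V(T)\le\tfrac32\pi(T),\qquad1\le\pi(T)\le Z. \tag{8}$$

In particular $V(T)\ne0$, which proves Lemma 1(a).

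### C. Dominance of Two Coefficients

Let $U$ consist of $d+1$ words. By Cramer's rule, the linear relation among their vectors can be scaled so that $|\kappa_x|=V(U\setminus x)$.

Take distinct $x,y\in U$ with longest common prefix $u$, where $x$ begins with $u0$ and $y$ with $u1$. Let $i$ and $j$ count the words of $U$ that begin with $u0$ and $u1$. Call $x$ and $y$ *siblings* if $i=j=1$. Each word has at most one sibling. We show that if $x$ and $y$ are not siblings, then one of $|\kappa_x|$ and $|\kappa_y|$ is at least $K$ times the other.

If $\alpha(U\setminus x)\ne\alpha(U\setminus y)$, then (8) gives a ratio of at least $1/(3Z\delta)=K$. This covers the case $i=1$, $j\ge2$, because then

$$\alpha(U\setminus x)-\alpha(U\setminus y)=\sum_{z\in U\setminus\{x,y\}}\big(\operatorname{lcp}(y,z)-\operatorname{lcp}(x,z)\big)\ge j-1>0.$$

It covers the case $j=1$, $i\ge2$ in the same way.

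It remains to treat $i,j\ge2$ with equal exponents. In the quotient $\pi(U\setminus x)/\pi(U\setminus y)$, the factors indexed by words that do not begin with $u$ cancel. The numerator retains the factor $p(i-1,j)$, and its other factors are at least $1$.

The denominator retains at most $d-1$ factors different from $1$, since a binary tree with $d$ leaves has $d-1$ branching nodes. One of them is $p(i,j-1)$. The others are minors $p(i',j')$ with $i'+j'\le\max\{i,j\}\le i+j-2$. All of these were fixed before $p(i-1,j)$. By (7) the quotient is at least $3K$, and (8) gives $|\kappa_x|\ge K|\kappa_y|$.

Apply this to a word whose coefficient has the largest magnitude. Every other coefficient, except possibly that of its sibling, is smaller by a factor of at least $K$. This proves Lemma 1(b).

Finally, multiply all vectors by $\delta^{-(d-1)h}$. They become integer vectors with a common positive first coordinate. Their entries have magnitude at most $\rho^h(3K\rho^{hd})^{(d-1)h}$, and so have $O_d(h^2\log K)$ bits. ■
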